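# A Short Proof of Approximate Rating Impossibility for Zero-Initialized SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network may be unable to tell a word from its image under a symmetry of the training data. Glickman proved an approximate form of this statement for models that see their input through a linear first layer and are trained by stochastic gradient descent (SGD) from zero. If a matrix $T$ preserves the dataset, then the ratings of $x$ and $Tx$ differ by at most a constant, independent of $T$, times $\|T^\top T-I\|_F$. For general minibatches, the statement compares two runs whose batches correspond under $T$.

We give a short proof with no perturbation analysis of the training process. A symmetry of a finite dataset permutes the inner products of the training words. So it either preserves all of them, in which case the difference between the trained weights has an exact formula, or it is far enough from orthogonal for a trivial bound to suffice. We keep the original assumptions of bounded steps, bounded gradients and a Lipschitz model, and drop the assumption on second derivatives. The constant depends on the dataset and is linear in the number of iterations.

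## 1 Introduction

Someone who is told that AA and BB are good words, while AB and CA are bad, will guess that YY is good and YZ is bad. Rules of this kind are called *identity effects*, and neural networks often fail to extend them to new letters [5].

Symmetry explains some of these failures. Exchanging Y and Z in the second position leaves the training set alone, but turns YY into YZ. If the encoding makes this exchange an orthogonal map, gradient descent from zero must give the two words the same rating [2]. Glickman [4] asked what survives when the map is only close to orthogonal. His Approximate Rating Impossibility theorem [4, Theorem 3.4] bounds the difference in ratings by a multiple of the distance from orthogonality.

### 1.1 Objectives

We want to prove this theorem with as little work as possible. The proof in [4], which is the only one we know, follows two training runs step by step. It uses the mean value theorem and second derivative bounds to derive one error recursion for the first layer and another for the remaining parameters. It then combines the two and iterates.

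We need none of these steps, because the dataset is finite. The proof in [4] uses the invariance of the data only to identify two runs of the learner. Invariance also means that the symmetry cannot distort the geometry of the training set by an arbitrarily small nonzero amount. This leaves no small error to track through training.

### 1.2 Outline

Section 2 reviews earlier work and fixes the setting. Section 3.1 states and proves the theorem, and Section 3.2 discusses the constant and gives two examples. Section 4 concludes with open problems.

## 2 Background

### 2.1 Basic Notation

We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_2$ for the Euclidean and operator norms. We use the standard inequalities $\|A\|_2\le\|A\|_F$ and $\|AA'\|_F\le\|A\|_F\|A'\|_2$. For a vector $B$ and a matrix $C$, we set $\|(B,C)\|=(\|B\|_2^2+\|C\|_F^2)^{1/2}$. The gradients of a function with respect to its first and second arguments are $\nabla_1$ and $\nabla_2$.

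### 2.2 Identity Effects: Literature Review

Tupper and Shahriari [7] used symmetry to show that certain learners cannot generalize identity rules. Brugiapaglia, Liu and Tupper [2] treated networks trained by SGD when the symmetry is orthogonal, and we use their framework. Related limitations are known for graph neural networks [3] and for multilayer perceptrons on unseen symbols [1]. The approximate theorem is due to Glickman [4].

One of our two ingredients is well known. Gradient descent with a fully connected first layer, initialized at zero or isotropically, is rotation invariant; see Ng [6] and Warmuth, Kotłowski and Amid [9]. Wadia et al. [8] express this by saying that training sees the inputs only through their Gram matrix. We reprove the form we need in Case 1 below.

Our contribution is to combine this fact with the finiteness of the set of Gram entries, which gives the approximate theorem at once. We have not seen that argument elsewhere. No result from the literature is assumed in the proof.

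### 2.3 The Setting

A dataset $D$ is a finite list of pairs $(w_j,r_j)$, $j=1,\dots,n$, where $w_j\in\mathbb R^d$ is an encoded word and $r_j$ is its rating. Let $X\in\mathbb R^{d\times n}$ have columns $w_1,\dots,w_n$.

A linear map $\tau(w)=Tw$ acts on a list of pairs by transforming the words and keeping the ratings. We say that $\tau(D)=D$ if the two lists agree up to order. In that case $T$ permutes the columns of $X$.

The model rates a word $w$ as $\Phi(B,Cw)\in\mathbb R$, where $C$ is the first weight matrix and $B$ collects all other parameters. A *batch* is a sublist $E$ of $D$, with order ignored. As in [2, 4], its loss is a differentiable function

$$
F_E(B,C)=\mathcal L\big(\Phi(B,Cw),\,r \;\big|\; (w,r)\in E\big)+\lambda\big(\mathcal R_1(B)+\|C\|_F^2\big),\qquad \lambda\ge0 .
$$

Apart from the term $\lambda\|C\|_F^2$, the matrix $C$ enters only through the products $Cw$. Hence there is a differentiable function $\ell_E$ such that

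$$
F_E(B,C)=\ell_E(B,CX)+\lambda\|C\|_F^2,\qquad
F_{\tau(E)}(B,C)=\ell_E(B,CTX)+\lambda\|C\|_F^2. \tag{2.1}
$$

(For instance, take $\ell_E(B,Z)=F_E(B,ZX^+)-\lambda\|ZX^+\|_F^2$, where $X^+$ is any matrix with $XX^+X=X$.)

### 2.4 Stochastic Methods

Fix a number of iterations $k$ and step sizes $0<\theta_i\le\theta_{\max}$. Given a *schedule* of batches $S=(D_0,\dots,D_{k-1})$, SGD computes

$$
(B_0,C_0)=(0,0),\qquad (B_{i+1},C_{i+1})=(B_i,C_i)-\theta_i\nabla F_{D_i}(B_i,C_i).
$$

It returns the rating $L_S(D,x)=\Phi(B_k,C_kx)$. The learner $L(D,x)$ is $L_S(D,x)$ for a schedule $S$ that may be random.

If $\tau(D)=D$, then $\tau S=(\tau(D_0),\dots,\tau(D_{k-1}))$ is another schedule of batches of $D$. The arguments in [2, 4] compare the run on $D$ with the run on $\tau(D)$, whose batches are the $\tau(D_i)$. In our notation, they compare $S$ with $\tau S$. The statement in [4] leaves this pairing implicit, and its proof writes $F_D$ for the batch losses. We make both explicit, since some such convention is necessary (Example 3.6).

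## 3 Approximate Impossibility from Finiteness

### 3.1 Theoretical Analysis

We begin with the one number that we need from the dataset.

**Definition 3.1.** Let $\rho=\max_j\|w_j\|_2$. Let $\gamma>0$ be the smallest distance between two different elements of the finite set $\{w_j^\top w_l: 1\le j,l\le n\}$. Put $\kappa=\rho^2/\gamma$. If the set has only one element, put $\kappa=0$.

**Theorem 3.2 (Approximate Rating Impossibility).** *In the setting of Section 2, suppose that*

1. *$\|\nabla F_E\|\le M$ everywhere, for every batch $E$ of $D$;*
2. *the map $(B,C)\mapsto\Phi(B,Cx)$ is $\Lambda$-Lipschitz for the input $x$ under consideration.*

*Then for every linear map $\tau(w)=Tw$ with $\tau(D)=D$, and every schedule $S$,*

$$
\big|L_{\tau S}(D,\tau(x))-L_S(D,x)\big|\;\le\;(1+2\kappa)\,\Lambda\,k\,\theta_{\max}M\;\|T^\top T-I\|_F. \tag{3.1}
$$

*The constant does not depend on $T$ or $S$. If $\tau$ preserves all inner products between training words, then $\kappa$ may be replaced by $0$.*

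*Proof.* Put $\varepsilon=\|T^\top T-I\|_F$ and $R=k\theta_{\max}M$. Let $(B_k,C_k)$ and $(B_k',C_k')$ be the parameters produced by $S$ and $\tau S$. Each is a sum of $k$ steps of norm at most $\theta_{\max}M$, so each has norm at most $R$. By assumption 2, the left side of (3.1) is at most $\Lambda\Delta$, where

$$
\Delta=\|(B_k',C_k'T)-(B_k,C_k)\|.
$$

• **Case 1: $(TX)^\top(TX)=X^\top X$.** By (2.1), step $i$ of each run descends the function $\ell_{D_i}(B,CY)+\lambda\|C\|_F^2$, with $Y=X$ for $S$ and $Y=TX$ for $\tau S$. Its gradient in $C$ is $\nabla_2\ell_{D_i}(B,CY)\,Y^\top+2\lambda C$. By induction, the iterates therefore have the form $(B_i,A_iY^\top)$, where $(B_0,A_0)=(0,0)$ and

$$
(B_{i+1},A_{i+1})=\big(B_i,(1-2\lambda\theta_i)A_i\big)-\theta_i\,(\nabla\ell_{D_i})(B_i,A_iY^\top Y).
$$

This recursion involves $Y$ only through $Y^\top Y$, so it is the same for both runs. Thus $B_k'=B_k$ and $C_k'=A_kX^\top T^\top=C_kT^\top$, which gives

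$$
\Delta=\|C_k(T^\top T-I)\|_F\le R\,\varepsilon .
$$

• **Case 2: $(Tw_j)^\top(Tw_l)\ne w_j^\top w_l$ for some $j,l$.** Since $Tw_j$ and $Tw_l$ are training words, both numbers belong to the set in Definition 3.1. Hence

$$
\gamma\le|w_j^\top(T^\top T-I)w_l|\le\rho^2\varepsilon,\qquad\text{that is,}\qquad 1\le\kappa\varepsilon .
$$

Also $\|T\|_2=\|T^\top T\|_2^{1/2}\le1+\varepsilon$. The triangle inequality now gives

$$
\Delta\le(1+\varepsilon)R+R\le(1+2\kappa)R\,\varepsilon. \qquad\square
$$

**Remark 3.3 (Probability 1).** Since (3.1) holds for every schedule, it holds with probability 1 however the schedule is drawn. This is the conclusion of [4, Theorem 3.4],

$$
|L(D,\tau(x))-L(D,x)|\le \mathrm{const}\cdot\|T^\top T-I\|_F,
$$

with a constant fixed by the model, the dataset and its loss, $k$ and $\theta_{\max}$. There are two ways to read the left side.

- If $\tau S=S$, both ratings come from a single trained network. This covers full-batch training. It also covers arbitrary batches when $\tau$ fixes every training word.
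- If the batches are drawn uniformly, or by random reshuffling, then $\tau S$ has the same law as $S$. The two terms in (3.1) then have the laws of $L(D,\tau(x))$ and $L(D,x)$, and the bound holds for this coupling. In particular, it holds for the difference of the expected ratings.

### 3.2 Properties of the Constant

The proof of Theorem 3.2 is complete, and nothing below is used in it.

**Remark 3.4 (Identity effects).** The transformation $\tau$ of [4, (2.5)] exchanges two letters that do not occur in $D$. It fixes every training word, so whenever it is linear, Case 1 applies. Under assumptions 1 and 2, a single trained network then satisfies

$$
|L(D,\mathrm{YZ})-L(D,\mathrm{YY})|\le\Lambda\,k\,\theta_{\max}M\,\|T^\top T-I\|_F .
$$

No factor of $\kappa$ appears, even for noisy one-hot encodings.

For a general symmetry of two-letter words under a binary encoding with $b$ active bits per letter, the inner products are integers and $\rho^2=2b$. Hence $\kappa\le2b$.

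**Remark 3.5 (Comparison with the original constant).** The constant in [4, Remark 3.5] involves second derivatives, and it grows exponentially in $k$ unless they vanish. Ours is linear in $k$ and involves $\kappa$ instead. Neither is smaller in every case.

If one restores the hypothesis of bounded second derivatives, then $\kappa$ can be removed, so that $D$ enters only through its losses. To see this, note that $(B_i',C_i'T)$ obeys the recursion for $(B_i,C_i)$, except that the term $\nabla_2F_{D_i}-2\lambda C$ is multiplied on the right by $P=T^\top T$. So $(B_k',C_k'T)$ is a locally Lipschitz function of $(P,\theta_0,\dots,\theta_{k-1})$, and this function equals $(B_k,C_k)$ at $P=I$. It is Lipschitz on the compact set where $\|P-I\|_F\le1$ and $0\le\theta_i\le\theta_{\max}$, and there are finitely many schedules. This settles $\varepsilon\le1$. For $\varepsilon>1$ we have $\Delta\le(2+\varepsilon)R\le3R\varepsilon$. The argument of this paragraph is a qualitative form of the one in [4].

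The first example below shows that the pairing of schedules cannot be omitted. The second shows that, under assumptions 1 and 2 alone, the linear dependence on $\kappa$ cannot be improved.

**Example 3.6.** Let $D=((e_1,1),(e_2,1))$ in $\mathbb R^2$, and let $T$ exchange $e_1$ and $e_2$, so that $T$ is orthogonal. Use the model $\Phi(B,z)=1/(1+e^{-z})$ with the cross-entropy loss and $\lambda=0$. One step of size 1 on a single example gives $C_1=\tfrac12e_1^\top$ or $C_1=\tfrac12e_2^\top$. In both cases the trained network rates $e_1$ and $Te_1$ differently. So the bound can fail for a single network when $\tau S\ne S$.

**Example 3.7.** Let $1<s\le\sqrt2$ and $D=((e_1,1),(se_2,1))$. Define $T$ by $Te_1=se_2$ and $Te_2=e_1/s$, so that $\tau(D)=D$. Use the model $\Phi(B,z)=z$ with $\lambda=0$ and

$$
F_E(C)=\sum_{(w,r)\in E}h(Cw),
$$

where $h$ is smooth, $|h'|\le1$, $h'(0)=h'(s^2)=-1$ and $h'(1)=0$. For $x=e_1$, we may take $\Lambda=1$ and $M=\sqrt3$.

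Two full-batch steps of size 1 give $C_1=(1,s)$ and $C_2=(1,2s)$. The ratings of $x$ and $Tx$ are therefore $1$ and $2s^2$, and they differ by at least $s^2$. On the other hand,

$$
\|T^\top T-I\|_F\le\sqrt2\,(s^2-1),\qquad \kappa=\frac{s^2}{s^2-1}.
$$

Any valid constant is thus at least $\kappa/\sqrt2$. This tends to infinity as $s\to1$, while $\Lambda$, $k$, $\theta_{\max}$ and $M$ stay fixed.

## 4 Conclusions

Approximate rating impossibility for zero-initialized SGD follows from two facts. Training sees the training words only through their inner products, and a symmetry of a finite dataset either preserves those inner products or changes one of them by a definite amount. No stability estimate for SGD is required. For the letter exchange that motivates the theorem, the first-layer weights of the two runs satisfy the exact identity $C_k'T-C_k=C_k(T^\top T-I)$.

### 4.1 Open Problems

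Like [4], we have treated only SGD started at zero. Two of the questions raised there are not addressed here.

The first is random initialization. The rows of $C_0$ then need not lie in the span of the training words, so Case 1 requires an additional argument.

The second is Adam. Its coordinatewise scaling is not determined by inner products, so the recursion of Case 1 is not available.
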